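\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tN}{\tilde N_G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\He}{He}

\title{Edgeworth expansions for conditionally centred motif counts\\
in a layered random hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
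\maketitle

\begin{abstract}
Keep each triangle of a latent random graph $\mathbb G(n,q)$ with probability
$p$. We study the number of copies of a $3$-uniform hypergraph $G$ without
isolated vertices, centred at its conditional mean and normalised.
Decreusefond and Vuong bounded its Wasserstein distance to the Gaussian
distribution by a multiple of $\eps_n+\sqrt{\eta_n}$, where $\eps_n$ accounts
for the hyperedges and $\eta_n$ for the latent graph. We replace this bound
by asymptotic expansions. For all $p$ and $q$, we compute the first correction
due to the latent graph. This gives the rate $\eps_n+\eta_n$ in Wasserstein
and Kolmogorov distances. As long as it is at most $1$, this rate is optimal
for $p$ away from a bounded number of values. When $p$, $1-p$ and $q$ are
bounded away from zero, we prove an Edgeworth expansion of the distribution
function with remainder $O(n^{3/2-u})$, where $u$ is the largest number of
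vertices of a component of $G$. This remainder is optimal for connected $G$
and rational $p$. For fixed $p,q\in(0,1)$, if $G$ is not a matching, both
distances are equivalent to explicit multiples of $n^{-3/2}$, except at one
value of $p$, where they are equivalent to explicit multiples of $n^{-2}$.
The earlier bound is of order $n^{-1}$ in this case.
\end{abstract}

\section{Introduction}

A conditionally centred functional of conditionally independent random
variables can fail to be Gaussian for two reasons. Its conditional
distribution is only approximately Gaussian, and its conditional variance is
random. Decreusefond and Vuong \cite{DV} developed a Malliavin calculus for
such functionals. In their bounds, the second effect is measured by the
standard deviation of the conditional variance.

Their main application is the layered hypergraph $\mathbb T^{(3)}(n,q,p)$,
whose hyperedges are the triangles of a latent graph $Z\sim\mathbb G(n,q)$,
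each kept with probability $p$. Let $G$ be a $3$-uniform hypergraph without
isolated vertices, with $v_G$ vertices and $e_G\ge1$ hyperedges. Let $\tN$ be
the number of its copies, centred at its conditional mean given $Z$ and
normalised. By \cite[Theorem~4.3]{DV},
\begin{equation}\label{eq:old}
 d_W(\tN,\Normal)\le K\bigl(\eps_n+\sqrt{\eta_n}\bigr),
\end{equation}
where $\Normal$ is standard Gaussian and $\eps_n$, $\eta_n$ are the explicit
quantities recalled in \eqref{eq:rates}. For fixed $p,q\in(0,1)$, they are of
order $n^{-3/2}$ and $n^{-2}$, so that the bound is of order $n^{-1}$. Our aim
is to compute the error that \eqref{eq:old} estimates.

Our first expansion holds for all $p\in(0,1)$ and $q\in(0,1]$. The latent
graph adds to the Gaussian distribution function an explicit term of order
$\eta_n$, and what remains is $O(\eps_n+\eta_n^{3/2})$
(Theorem~\ref{thm:latent}). In particular, the square root can be removed from
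\eqref{eq:old}, and the bound extends to the Kolmogorov distance. The count is
asymptotically normal exactly when $\eps_n+\eta_n\to0$. Both distances are of
order $\min(1,\eps_n+\eta_n)$ when $p$ stays away from at most $2e_G$ points
of $[1/2,1)$, which may depend on $n$ and $q$ (Theorem~\ref{thm:lower}).

Our main result goes below the Berry--Esseen scale $\eps_n$. Let $u$ be the
largest number of vertices of a component of $G$, and let
$\delta=\min(p,1-p,q)$. The distribution function of $\tN$ has an Edgeworth
expansion with uniform remainder $\delta^{-K}n^{3/2-u}$
(Theorem~\ref{thm:edgeworth}). If $G$ is connected, $q$ is fixed and $p$ is a
fixed rational number, no continuous approximation has an error of smaller
order. For fixed $p,q\in(0,1)$ and any $G$ with two intersecting hyperedges,
we deduce explicit equivalents of both distances
(Corollary~\ref{cor:constants}). They are of order $n^{-3/2}$ unless
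$p=(3e_G-2)/(3e_G-1)$. At this value, the latent graph provides the leading
term, of order $n^{-2}$. Because of the factor $\delta^{-K}$, this second
expansion is informative only when $\delta\ge n^{-a}$ for a small
$a=a(G)>0$. For sparser latent graphs, we do not determine the exact order
near the exceptional values of $p$ in general.

For random graphs with independent edges, the normality criterion is due to
Ruci\'nski \cite{Ruc} and the Wasserstein rate to Barbour, Karo\'nski and
Ruci\'nski \cite{BKR}. Kolmogorov bounds can be found in \cite{PS} and, for
hypergraphs, in \cite{MNS}. The results of \cite{MNS} cover the count centred
at its mean, but not $\tN$. Fang \cite{Fang} gave a one-term expansion for
smooth test functions under local dependence, and Zhang and Xia \cite{ZX} a
one-term Edgeworth expansion for non-degenerate subgraph frequencies in
graphon models. Our proofs borrow several ideas. The fact that the uniform
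distance between a Gaussian variance mixture and the Gaussian distribution is
bounded linearly in the variance of the mixing variable is classical, see
\cite{HL,Hall}. The Kolmogorov argument of Lemma~\ref{lem:BE} adapts those of
Shao and Zhang \cite{SZ} and D\"obler \cite{Dob}. At high frequencies, we
combine decoupling, Taylor's formula and hypercontractivity, as in the local
limit theorems of Berkowitz \cite{Ber} and of Sah and Sawhney \cite{SS}.

Section~\ref{sec:normal} gives the latent correction for U-statistics with
product kernels. Section~\ref{sec:motif} applies it to $\tN$ and discusses
optimality. Section~\ref{sec:edgeworth} proves the Edgeworth expansion.

\section{Normal approximation}\label{sec:normal}

\subsection{Setting}

We denote by $\Phi$ and $\phi$ the distribution function and the density of
$\Normal$. The Hermite polynomials are defined by
$\ee^{zx-z^2/2}=\sum_r\He_r(x)z^r/r!$. For a function $g$ on the real line,
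set $\|g\|_*:=\|g\|_{L^1}+\|g\|_{L^\infty}$. The Wasserstein and Kolmogorov
distances $d_W(F,\Normal)$ and $d_K(F,\Normal)$ are the $L^1$ and $L^\infty$
norms of $\P(F\le\cdot)-\Phi$. Constants $C$ are absolute, and constants $C_m$
depend only on $m$.

Let $X=(X_a,\,a\in A)$ be a finite family, conditionally independent given
$Z$, all variables taking values in Polish spaces. For a functional $F$ of
$(Z,X)$, let $F^a$ be obtained by replacing $X_a$ with a conditionally
independent copy $X'_a$. As in \cite[Section~2]{DV}, set
\begin{gather*}
 \Delta_aF:=F-F^a,\qquad D_aF:=\E[\Delta_aF\mid X,Z],\qquad
 \mathsf L:=-\sum_aD_a,\\
 \Gamma(F,F'):=\frac12\sum_a\E[\Delta_aF\,\Delta_aF'\mid X,Z].
\end{gather*}
The $D_a$ are commuting orthogonal projections, and
$\E[(\Delta_aF)^2]=2\E[(D_aF)^2]$. The semigroup $P_t=\ee^{t\mathsf L}$ is
Markovian, and
\[
 \E[F\,\mathsf LF']=-\E[\Gamma(F,F')],\qquad
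 2\Gamma(F,F)=\mathsf L(F^2)-2F\,\mathsf LF.
\]
Let $\pi_j$ be the projection on the chaos $\ker(\mathsf L+j)$. A functional
has degree at most $m$ if it is a sum of functions of $Z$ and of at most $m$
of the $X_a$, that is, if $\pi_jF=0$ for $j>m$.

We say that $F$ has product kernels of order at most $m$ if
\[
 F=\sum_{1\le|J|\le m}c_JY_J,\qquad Y_J:=\prod_{a\in J}Y_a,
\]
where $c_J\in L^4$ is a function of $Z$, and $Y_a$ is a function of $(Z,X_a)$
with $|Y_a|\le1$ and $\E[Y_a\mid Z]=0$. Set
\[
 \M(Z):=\sum_{(J_1,\dots,J_4)}|c_{J_1}\cdots c_{J_4}|
 \prod_{a\in J_1\cup\dots\cup J_4}\E[Y_a^2\mid Z],\qquad
 \M^+(F):=\E[\M(Z)].
\]
The sum is over the quadruples which have a connected intersection graph and
cover each point of their union at least twice. When $Z$ is trivial and
$\E[F^2]=1$, \cite[Proposition~3.7, Lemma~3.8, Theorem~3.9]{DV} state that
\begin{equation}\label{eq:DV}
 \var[\Gamma(\pi_iF,\pi_jF)]\le2m^2\M,\quad
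 \sum_a\E[(\Delta_a\pi_jF)^4]\le16j\,\M,\quad
 d_W(F,\Normal)\le C_m\M^{1/2}.
\end{equation}

\subsection{The latent correction}

\begin{lemma}\label{lem:BE}
Assume that $Z$ is trivial, that $F$ has product kernels of order at most $m$
and that $\E[F^2]=1$. Then $d_K(F,\Normal)\le C_m\M^{1/2}$.
\end{lemma}

\begin{proof}
Let $S$ be bounded, of degree at most $m$. By inversion of a Vandermonde
matrix, $\mathsf LS$ is a linear combination of $P_0S,\dots,P_mS$ with
coefficients depending only on $m$. Hence $\|\mathsf LS\|_4\le C_m\|S\|_4$.
Since $S^2$ has degree at most $2m$, we also have
$\|\mathsf L(S^2)\|_2\le2m\|S\|_4^2$. Thus
\begin{equation}\label{eq:gamma}
 \|\Gamma(S,S)\|_2\le C_m\|S\|_4^2.
\end{equation}

Set $\hat F:=\sum_jj^{-1}\pi_jF$, $S_a:=\Delta_aF$ and $T_a:=\Delta_a\hat F$.
Let $f$ be the bounded solution of
$f'(w)-wf(w)=\mathbf 1_{\{w\le x\}}-\Phi(x)$. By \cite[Lemma~2.3]{CGS},
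$|f'|\le1$, and $wf(w)$ is increasing and bounded by $1$. So $f'$ is a
difference of two nondecreasing functions bounded by $1$. Since
$F=-\mathsf L\hat F$, integration by parts gives
\[
 \P(F\le x)-\Phi(x)=\E\bigl[f'(F)(1-\Gamma(F,\hat F))\bigr]
 +\frac12\sum_a\E\Bigl[T_a\int_0^{S_a}\bigl(f'(F)-f'(F-y)\bigr)dy\Bigr].
\]
For nondecreasing $g$,
\[
 0\le\int_0^{S_a}\bigl(g(F)-g(F-y)\bigr)dy\le S_a\bigl(g(F)-g(F^a)\bigr).
\]
Exchanging $X_a$ and $X'_a$ changes the sign of $S_a|T_a|$. With
$U_a:=\E[S_a|T_a|\mid X]$, this shows that $D_aU_a=U_a$ and that
$\frac12\E[S_a|T_a|(g(F)-g(F^a))]=\E[g(F)U_a]$. Therefore
\[
 d_K(F,\Normal)\le\var[\Gamma(F,\hat F)]^{1/2}+2\Bigl\|\sum_aU_a\Bigr\|_2.
\]
The first term is bounded by \eqref{eq:DV}. For the second one,
$\E[U_aU_b]=\E[D_bU_a\,D_aU_b]$, whence
$\|\sum_aU_a\|_2^2\le\sum_{a,b}\|D_bU_a\|_2^2$. Regard $S_a$ and $T_a$ as
functionals of degree at most $m$ of the independent family $(X,X'_a)$.
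Integration over $X'_a$ commutes with $D_b$. Jensen's inequality and
\eqref{eq:gamma}, on this larger space, give
\begin{align*}
 \sum_b\|D_bU_a\|_2^2&\le\frac12\sum_b\E\bigl[(\Delta_b(S_a|T_a|))^2\bigr]\\
 &\le2\E[T_a^2\Gamma(S_a,S_a)]+2\E[S_a^2\Gamma(T_a,T_a)]
 \le C_m\sum_j\E[(\Delta_a\pi_jF)^4].
\end{align*}
We sum over $a$ and use \eqref{eq:DV} again.
\end{proof}

\begin{proposition}\label{prop:general}
Let $F$ have product kernels of order at most $m$, with $\E[F^2]=1$, and set
$V:=\E[F^2\mid Z]$. Then
\begin{align*}
 \|\P(F\le\cdot)-\Phi\|_*&\le C_m\M^+(F)^{1/2}+C\var[V],\\
 \Bigl\|\P(F\le\cdot)-\Phi+\frac{\var[V]}8\He_3\phi\Bigr\|_*
 &\le C_m\M^+(F)^{1/2}+C\,\E|V-1|^3.
\end{align*}
\end{proposition}

\begin{proof}
Let $\Phi[v]$ be the distribution function of $\sqrt v\,\Normal$, and let
$j\in\{2,3\}$. On $\{V\ge1/2\}$, we apply \eqref{eq:DV} and
Lemma~\ref{lem:BE} to $F/\sqrt V$, conditionally on $Z$. This gives
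\[
 \|\P(F\le\cdot\mid Z)-\Phi[V]\|_*\le C_m\M(Z)^{1/2}.
\]
On $\{V<1/2\}$, whose probability is at most $2^j\E|V-1|^j$, this norm is at
most $3$. It remains to expand $\E[\Phi[V]]$.

By the heat equation, $\partial_v^i\Phi[v]=2^{-i}\partial_x^{2i}\Phi[v]$. For
$1\le i\le3$ and $|v-1|\le1/2$, these functions are bounded in the norm
$\|\cdot\|_*$. For $|v-1|>1/2$, one has $\|\Phi[v]-\Phi\|_*\le3|v-1|$. Hence,
for every $v\ge0$,
\[
 \Bigl\|\Phi[v]-\sum_{i<j}\frac{(v-1)^i}{2^i\,i!}\Phi^{(2i)}\Bigr\|_*
 \le C|v-1|^j.
\]
Take $v=V$ and integrate. The linear term vanishes because $\E[V]=1$, and
$\Phi^{(4)}=-\He_3\phi$.
\end{proof}

\section{Application to motif counts}\label{sec:motif}

\subsection{The model and the conditional variance}

From now on, $n\ge v_G$, $p\in(0,1)$ and $q\in(0,1]$; the probabilities may
depend on $n$. The letter $K$ stands for positive constants depending only on
$G$, and $a\asymp b$ means $K^{-1}b\le a\le Kb$.

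Let $Z\sim\mathbb G(n,q)$, and let $\xi_\alpha$, $\alpha\in\binom{[n]}3$, be
independent Bernoulli variables of parameter $p$, independent of $Z$. For a
set $H$ of triples, $\xi_H:=\prod_{\alpha\in H}\xi_\alpha$, and the shadow
$H^{(2)}$ is the set of pairs covered by $H$. For a set $B$ of pairs,
$I_B:=\mathbf 1_{\{B\subset Z\}}$. Summing over the copies $H$ of $G$ in
$[n]$, we set
\[
 N_G:=\sum_HI_{H^{(2)}}\xi_H,\qquad
 \tN:=\frac{N_G-\E[N_G\mid Z]}{\sigma_n},\qquad V_n:=\E[\tN^2\mid Z],
\]
where $\sigma_n^2:=\E[\var(N_G\mid Z)]$. For $U\subset V(G)$, let $e(U)$ and
$e^{(2)}(U)$ count the members of $G$ and of $G^{(2)}$ which lie in $U$. Set
$e^{(2)}_G:=|G^{(2)}|$, $\mu_n:=n^{v_G}p^{e_G}q^{e_G^{(2)}}$ and
\begin{gather}
 \Phi_n:=\min_{e(U)\ge1}n^{|U|}p^{e(U)}q^{e^{(2)}(U)},\qquad
 \Xi_n:=\min_{e^{(2)}(U)\ge1}n^{|U|}q^{e^{(2)}(U)},\notag\\
 \eps_n:=\frac1{\sqrt{(1-p)\Phi_n}},\qquad
 \eta_n:=\frac{1-q}{\Xi_n}.\label{eq:rates}
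\end{gather}

An $r$-cluster is a tuple $\tau=(H_1,\dots,H_r)$ of copies of $G$ which is
connected for the relation of having a common hyperedge. We write $|\tau|$ for
the number of hyperedges of $\bigcup_iH_i$, and $\tau^{(2)}$ for its shadow.
Set
\[
 S_r:=\sum_{r\text{-clusters }\tau}p^{|\tau|}I_{\tau^{(2)}},\qquad
 s_r:=\mu_n^r\,\Phi_n^{1-r}.
\]

\begin{lemma}\label{lem:cluster}
Let $1\le r\le4$. The value $p=1$ is allowed here.
\begin{enumerate}
\item One has $\E[S_r]\asymp s_r$. This remains true if the sum is restricted
to the clusters with $\bigcap_iH_i\ne\emptyset$.
\item If $B$ is a set of pairs covering at most $6v_G$ vertices, then
\[
 \sum_{r\text{-clusters }\tau}p^{|\tau|}
 \bigl(q^{|\tau^{(2)}\setminus B|}-q^{|\tau^{(2)}|}\bigr)\le K\eta_ns_r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start as in \cite[Lemma~4.1]{DV}. Let $T$ be a set of triples and $B$ a
set of pairs, all contained in a set $R$ of at most $9v_G$ vertices. At most
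$Kn^{v_G-|U|}$ embeddings of $G$ send exactly $U$ into $R$. Their images
satisfy $|H\cap T|\le e(U)$ and $|H^{(2)}\cap B|\le e^{(2)}(U)$. Hence
\[
 \sum_{H\cap T\ne\emptyset}p^{|H\setminus T|}q^{|H^{(2)}\setminus B|}
 \le K\frac{\mu_n}{\Phi_n},\qquad
 \sum_{H^{(2)}\cap B\ne\emptyset}p^{e_G}q^{|H^{(2)}\setminus B|}
 \le K\frac{\mu_n}{\Xi_n}.
\]
A cluster can be reordered, starting from any of its members, so that each
later copy shares a hyperedge with an earlier one. Using the first inequality
$r-1$ times gives $\E[S_r]\le Ks_r$. In item 2, the difference in parentheses
vanishes unless the shadow of some member meets $B$, and it is at most
$K(1-q)q^{|\tau^{(2)}\setminus B|}$. We start from that member, use the second
inequality for it, and use the first one for the others.

For the lower bound, let $U$ attain $\Phi_n$. There are at least
$K^{-1}n^{rv_G-(r-1)|U|}$ tuples of $r$ embeddings which agree on $U$. Their
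images have a common hyperedge and satisfy $|\tau|\le re_G-(r-1)e(U)$ and
$|\tau^{(2)}|\le re_G^{(2)}-(r-1)e^{(2)}(U)$. Each cluster is obtained at most
$K$ times.
\end{proof}

\begin{lemma}\label{lem:V}
One has $\sigma_n^2\asymp(1-p)s_2$, and therefore, for $r\le4$,
\begin{equation}\label{eq:scale}
 (1-p)\,s_r\,\sigma_n^{-r}\asymp\eps_n^{\,r-2}.
\end{equation}
Moreover, $\var[V_n]\asymp\eta_n$. If $\eta_n\le1$, then
$\E|V_n-1|^3\le K\eta_n(\sqrt{\eta_n}+n^{-1})$.
\end{lemma}

\begin{proof}
Summing over the $2$-clusters $\tau=(H_1,H_2)$,
\[
 V_n=\sum_\tau w_\tau I_{\tau^{(2)}},\qquad
 w_\tau:=\sigma_n^{-2}p^{|\tau|}\bigl(1-p^{|H_1\cap H_2|}\bigr).
\]
Since $\E[V_n]=1$, Lemma~\ref{lem:cluster} gives the order of $\sigma_n^2$.
It also gives, for $B$ as in its item 2,
\begin{equation}\label{eq:plant}
 \sum_\tau w_\tau\bigl(q^{|\tau^{(2)}\setminus B|}-q^{|\tau^{(2)}|}\bigr)
 \le K\eta_n.
\end{equation}
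The weights $\nu(\tau):=w_\tau q^{|\tau^{(2)}|}$ form a probability measure,
invariant under the permutations of $[n]$, and
\begin{equation}\label{eq:varV}
 \var[V_n]=\sum_{\tau_1,\tau_2}\nu(\tau_1)\nu(\tau_2)
 \bigl(q^{-|\tau_1^{(2)}\cap\tau_2^{(2)}|}-1\bigr).
\end{equation}
By \eqref{eq:plant}, this is at most $K\eta_n$. Under $\nu$, the first member
of $\tau$ is a uniform copy of $G$. Two independent uniform embeddings agree
on a given set $U$ with probability at least $n^{-|U|}$. If $U$ attains
$\Xi_n$, we get $\var[V_n]\ge n^{-|U|}(q^{-e^{(2)}(U)}-1)\ge\eta_n$.

Now expand $\E[(V_n-1)^4]$ over $\tau_1,\dots,\tau_4$. Write
$B_j=\tau_j^{(2)}$ and $B=B_1\cup B_2\cup B_3$. Multiplying out the first
three factors gives
\[
 \Bigl|\E\prod_{j=1}^4\bigl(I_{B_j}-q^{|B_j|}\bigr)\Bigr|
 \le8q^{|B|}\bigl(q^{|B_4\setminus B|}-q^{|B_4|}\bigr).
\]
The expectation is zero unless $B_1$ meets another $B_j$. At the cost of a
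factor $3$, assume that it meets $B_2$. For given $B_1$, the set of such
$\tau_2$ has $\nu$-measure at most $Kn^{-2}$, by invariance. By
\eqref{eq:plant}, the successive sums over $\tau_4$, $\tau_3$, $\tau_2$ and
$\tau_1$ contribute at most $K\eta_n$, $1+K\eta_n$, $K(\eta_n+n^{-2})$ and
$1$. Thus $\E[(V_n-1)^4]\le K\eta_n(\eta_n+n^{-2})$ when $\eta_n\le1$. The
Cauchy--Schwarz inequality gives the last assertion.
\end{proof}

\subsection{An expansion for all values of the parameters}

Set $c_W:=\|\He_3\phi\|_{L^1}/8\approx0.189$ and
$c_K:=\|\He_3\phi\|_{L^\infty}/8\approx0.069$.

\begin{theorem}\label{thm:latent}
For all $n\ge v_G$, $p\in(0,1)$ and $q\in(0,1]$,
\begin{gather*}
 d_W(\tN,\Normal)+d_K(\tN,\Normal)\le K(\eps_n+\eta_n),\\
 \Bigl\|\P(\tN\le\cdot)-\Phi+\frac{\var[V_n]}8\He_3\phi\Bigr\|_*
 \le K\bigl(\eps_n+\eta_n^{3/2}\bigr).
\end{gather*}
In particular, if $\eta_n\to0$ and $\eps_n=o(\eta_n)$, then
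$d_W(\tN,\Normal)\sim c_W\var[V_n]$ and $d_K(\tN,\Normal)\sim c_K\var[V_n]$.
\end{theorem}

\begin{proof}
The variable $\tN$ has product kernels of order at most $e_G$, with
$Y_\alpha=\xi_\alpha-p$ and
$c_J=\sigma_n^{-1}p^{e_G-|J|}\sum_{H\supset J}I_{H^{(2)}}$. If
$(J_1,\dots,J_4)$ is connected and $H_i\supset J_i$, then
$\tau=(H_1,\dots,H_4)$ is a cluster, and
$\sum_i|H_i\setminus J_i|+|\bigcup_iJ_i|\ge|\tau|$. Hence
$\M(Z)\le2^{4e_G}(1-p)S_4\sigma_n^{-4}$, and $\M^+(\tN)\le K\eps_n^2$ by
\eqref{eq:scale}.

We apply Proposition~\ref{prop:general} and Lemma~\ref{lem:V}. The first bound
is immediate. For $\eta_n\le1$, the second one follows from
$\eta_n/n\le\eta_n^{3/2}+n^{-3}$ and $\eps_n\ge n^{-3/2}$. For $\eta_n>1$, its
left-hand side is at most $3+K\eta_n$.
\end{proof}

\begin{example}
Let $G$ be obtained from the complete graph on six vertices by adding a new
vertex to each edge. Fix $p$, and take $q=y_nn^{-2/5}$ with $y_n\to\infty$ and
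$y_n=o(n^{1/65})$. The set of the six original vertices attains
$\Xi_n=y_n^{15}$. For large $n$, adding one new vertex to it gives
$\Phi_n=p\,y_n^{17}n^{1/5}$. Thus $\eps_n=o(\eta_n)$, and both distances are of
exact order $y_n^{-15}$. The bound \eqref{eq:old} gives $y_n^{-15/2}$.
\end{example}

\subsection{Optimality of the rate}

Set $d_n:=\min(d_W(\tN,\Normal),d_K(\tN,\Normal))$. We use the following
consequence of \cite[Theorem~2.1 and Proposition~3.1]{Fang}. Let $W=\sum_iW_i$
be a finite sum of centred variables with a dependency graph, with
$\E[W^2]=1$. Let $\mathcal R$ be the sum of
\[
 \E|W_iW_jW_kW_l|+\E|W_iW_j|\,\E|W_kW_l|+\E|W_iW_jW_k|\,\E|W_l|
\]
over the connected quadruples of indices, repetitions allowed. Then, for
smooth $h$ with bounded derivatives,
\begin{equation}\label{eq:fang}
 \Bigl|\E[h(W)]-\E[h(\Normal)]-\frac{\E[W^3]}6\E[h'''(\Normal)]\Bigr|
 \le C\|h''\|_\infty\bigl(\E[W^3]^2+\mathcal R\bigr).
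\end{equation}

\begin{lemma}\label{lem:test}
If $\eta_n\le1$, then $\eta_n+|\E[\tN^3]|\le K(d_n+\eps_n^2)$.
\end{lemma}

\begin{proof}
Given $Z$, $\tN$ is the sum of the variables
$\sigma_n^{-1}I_{H^{(2)}}(\xi_H-p^{e_G})$, and sharing a hyperedge defines a
dependency graph. For a cluster $\tau$ with at most four members and any
partition of its members into blocks $b$,
\[
 \prod_b\E\prod_{i\in b}|\xi_{H_i}-p^{e_G}|\le K(1-p)p^{|\tau|}.
\]
For $p\le1/2$, this follows by expanding the bounds $\xi_{H_i}+p^{e_G}$. For
$p>1/2$, the product is at most $\E|\xi_{H_1}-p^{e_G}|\le2e_G(1-p)$. So the
conditional version of $\mathcal R$ and $\kappa_3(Z):=\E[\tN^3\mid Z]$ satisfy
\[
 \mathcal R(Z)\le K(1-p)S_4\sigma_n^{-4},\qquad
 |\kappa_3(Z)|\le K(1-p)S_3\sigma_n^{-3}.
\]
Lemma~\ref{lem:cluster} gives $\E[S_3^2]\le Ks_3^2$. Hence
$\E[\mathcal R(Z)+\kappa_3(Z)^2]\le K\eps_n^2$.

Let $h_1(w)=\ee^{-w^2/2}$ and $h_2(w)=wh_1(w)$. These functions are Lipschitz
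and of bounded variation, so $|\E[h_j(\tN)]-\E[h_j(\Normal)]|\le Cd_n$. The
first is even, the second is odd, and
\[
 \E[h_1(\sqrt v\Normal)]=(1+v)^{-1/2},\qquad
 \E[h_2'''(\sqrt v\Normal)]=-3(1+v)^{-5/2}.
\]
Set $\ell:=\E[(V_n-1)^2/(1+|V_n-1|)]$. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:V}, $\ell\ge\eta_n/K$. Comparing the strictly convex function
$(1+v)^{-1/2}$ with its tangent at $1$ gives
$\E[(1+V_n)^{-1/2}]\ge2^{-1/2}+c\ell$, with $c>0$ absolute.

Let $0<\theta\le1/2$. On $\{V_n\ge\theta\}$, apply \eqref{eq:fang}
conditionally to $\tN/\sqrt{V_n}$ and $h_1(\sqrt{V_n}\,\cdot)$. The
complementary event has probability at most $6\ell$. On it, both
$\E[h_1(\tN)\mid Z]$ and $(1+V_n)^{-1/2}$ lie in $[1-\theta/2,1]$. Hence
\[
 Cd_n\ge(c-3\theta)\ell-K\theta^{-2}\eps_n^2.
\]
A small absolute $\theta$ yields $\eta_n\le K(d_n+\eps_n^2)$. In the same way,
\eqref{eq:fang} for $h_2$ on $\{V_n\ge1/2\}$ gives
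\[
 \bigl|\E[h_2(\tN)]+2^{-7/2}\E[\tN^3]\bigr|
 \le K\bigl(\eps_n^2+\P(V_n<1/2)+\E|\kappa_3(Z)(V_n-1)|\bigr)
 \le K(\eps_n^2+\eta_n).
\]
Together, the two estimates prove the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Along any sequence of parameters $(n,p,q)$, $\tN$ converges in
distribution to $\Normal$ if and only if $\eps_n+\eta_n\to0$.
\item There is $c_G>0$ with the following property. For each $(n,q)$, there is
a set $\mathcal P\subset[1/2,1-c_G]$ of at most $2e_G$ points such that, if
$\operatorname{dist}(p,\mathcal P)\ge\rho>0$, then
\[
 d_n\ge c(G,\rho)\min(1,\eps_n+\eta_n),\qquad\text{with } c(G,\rho)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In item 1, sufficiency follows from Theorem~\ref{thm:latent}. Conversely,
assume convergence. Then $n\to\infty$, since the number of values of $\tN$ is
bounded in terms of $n$. Let $U$ attain $\Xi_n$. If $Z$ contains no copy of
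the graph induced by $G^{(2)}$ on $U$, then $\tN=0$. By Harris' inequality,
this has probability at least $(1-q^{e^{(2)}(U)})^{n^{|U|}}$, which must tend
to $0$. Hence $\Xi_n\to\infty$ and $\eta_n\to0$. By Lemma~\ref{lem:cluster},
$S_1/\E[S_1]\to1$ in probability. We now use a support argument, as in
\cite[Section~3.2]{MNS}. One has
\[
 -S_1\le\sigma_n\tN\le(p^{-e_G}-1)S_1,
\]
so $\min(1,p^{-e_G}-1)\mu_n/\sigma_n\to\infty$. This quantity is at most
$K(1-p)\mu_n/\sigma_n\asymp\eps_n^{-1}$, whence $\eps_n\to0$.

For item 2, we bound the third moment from below. In a $3$-cluster $\tau$,
let $a$ be the number of hyperedges common to the three copies, and $b_i$ the
number of those which lie exactly in the two copies other than the $i$th one.
With $y=p^a$ and $y_i=p^{b_i}$,
\begin{equation}\label{eq:third}
 \sigma_n^3\,\E[\tN^3]=\sum_\tau p^{|\tau|}q^{|\tau^{(2)}|}\beta_\tau,\qquad
 \beta_\tau:=1-y(y_1y_2+y_1y_3+y_2y_3)+2y^2y_1y_2y_3.
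\end{equation}
Note that $\beta_\tau$ is affine in each $y_i\in[0,1]$. Let $p\le1/2$. If
$a\ge1$, the values at the corners of the cube show that
$\beta_\tau\ge(1-y)(1-2y)$. If $a=0$, two of the $y_i$, say $y_1$ and $y_2$,
are at most $p$, and $\beta_\tau\ge(1-y_1)(1-y_2)$. In both cases,
$\beta_\tau\ge(1-2p)/4$. Hence $\E[\tN^3]\ge(1-2p)\eps_n/K$.

For $p\ge1/2$, $s_3$ is comparable with its value $s$ at $p=1$. Write the sum
in \eqref{eq:third} as $p^{e_G}(1-p)\Pi(p)$, where $\Pi$ is a polynomial of
degree less than $2e_G$. Since $\beta_\tau/(1-p)\to-a$ as $p\to1$,
Lemma~\ref{lem:cluster} gives $|\Pi(1)|\asymp s$. It also gives $|\Pi'|\le Ks$
on $[0,1]$. Thus $|\Pi|\ge|\Pi(1)|/2$ on $[1-c_G,1]$, for some
$c_G\in(0,1/2)$. Let $z_j$ be the complex roots of $\Pi$, and $p_j$ the
nearest points to them in $[1/2,1-c_G]$. For $p$ in this interval,
\[
 \frac{|\Pi(p)|}{|\Pi(1)|}\ge\prod_j\frac{|p-z_j|}{1+|p-z_j|}
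 \ge\prod_j\frac{|p-p_j|}2.
\]
Let $\mathcal P$ consist of $1/2$ and the $p_j$. If
$\operatorname{dist}(p,\mathcal P)\ge\rho$, we obtain in all cases
$|\E[\tN^3]|\ge c'(G,\rho)\eps_n$. Lemma~\ref{lem:test} then proves item 2
when $\eps_n+\eta_n$ is below a threshold depending on $G$ and $\rho$. Above
that threshold, $d_n$ is bounded away from $0$ by item 1.
\end{proof}

\section{Edgeworth expansion}\label{sec:edgeworth}

Let $u\ge3$ be the largest number of vertices of a component of $G$, and set
$\delta:=\min(p,1-p,q)\le1/2$. We write $C_\delta$ for any quantity of the
form $\delta^{-K}$. Such quantities absorb the constants $K$. By
Lemma~\ref{lem:V},
\begin{equation}\label{eq:sigma}
 C_\delta^{-1}n^{v_G-3/2}\le\sigma_n\le C_\delta\,n^{v_G-3/2}.
\end{equation}
The coefficients of the expansion are $b_r:=\E[\He_r(\tN)]/r!$. They are the
Taylor coefficients of the entire function
\[
 g(z):=\ee^{-z^2/2}\,\E\bigl[\ee^{z\tN}\bigr]=1+\sum_{r\ge3}b_rz^r.
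\]

\subsection{Low frequencies}

\begin{lemma}\label{lem:low}
One has $|g(z)|\le2$ for $|z|\le\sqrt n/C_\delta$. Consequently,
$|b_r|\le2(C_\delta/\sqrt n)^r$ for all $r$.
\end{lemma}

\begin{proof}
Consider a sum of $N$ variables bounded by $1$, with a dependency graph of
maximal degree $D$. By \cite[Chapter~9]{FMN}, its $r$th cumulant is at most
$2^{r-1}r^{r-2}N(D+1)^{r-1}$ in modulus. We apply this to $N_G$ given $Z$,
with $N\le n^{v_G}$ and $D+1\le Kn^{v_G-3}$. By \eqref{eq:sigma}, the
conditional cumulants of $\tN$ satisfy
\begin{equation}\label{eq:cum}
 |\kappa_r(Z)|\le r!\,C_\delta^r\,n^{3-3r/2}.
\end{equation}
Thus $\sum_{r\ge3}|\kappa_r(Z)z^r|/r!\le1/4$ on a disc of radius
$\sqrt n/C_\delta$, and on this disc
\[
 |g(z)|\le\ee^{1/4}\,
 \E\bigl[\exp\bigl(\operatorname{Re}(z^2)(V_n-1)/2\bigr)\bigr].
\]
A given pair lies in the shadow of at most $Kn^{2v_G-5}$ clusters with two
members. So changing its status changes $V_n$ by at most $C_\delta n^{-2}$.
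The bounded differences inequality \cite{McD}, in exponential form, gives
$\E[\ee^{\lambda(V_n-1)}]\le\exp(C_\delta\lambda^2n^{-2})$ for real $\lambda$.
This proves the first assertion, after enlarging $C_\delta$. The second one
follows from Cauchy's estimates.
\end{proof}

\subsection{High frequencies}

The next proposition reaches frequencies beyond $\eps_n^{-1}$ when $u\ge4$.
For each frequency, we choose a connected part of $G$ and place many disjoint
blow-ups of it in $[n]$. After decoupling, they contribute almost independent
phases.

\begin{proposition}\label{prop:high}
There is $C_0=\delta^{-K}$ such that, for $n\ge C_0$ and
$n^{1/4}\le|t|\le n^{u-3/2}/C_0$,
\[
 \bigl|\E\bigl[\ee^{\ii t\tN}\bigr]\bigr|\le n^{-v_G}.
\]
\end{proposition}

\begin{proof}
Write $v=v_G$, and let $v(J)$ be the number of vertices covered by a set $J$
of triples. Let $K_0\ge1$, depending only on $G$, be such that every $J$ lies
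in at most $K_0n^{v-v(J)}$ copies of $G$. We shall use hypercontractivity
\cite[Theorem~10.21]{OD}: a polynomial $P$ of degree at most $e_G$ in
independent Bernoulli variables of parameter $p$ satisfies
\begin{equation}\label{eq:hyper}
 \|P\|_r\le(r/\delta)^{e_G/2}\|P\|_2,\qquad r\ge2.
\end{equation}
Set $c:=K_0^{-1}(\delta/4)^{e_G}$, $\theta:=t/\sigma_n$ and
$\omega:=|\theta|n^v$. We take $C_0$ large enough for each of the finitely
many requirements below. By \eqref{eq:sigma}, $n^{13/8}\le\omega\le cn^u$.

\emph{Choice of the blow-ups.} List the hyperedges of a component with $u$
vertices so that each one after the first meets an earlier one. The initial
segments of this list are connected, and their numbers of vertices increase
from $3$ to $u$ by steps of at most $2$. Let $G'$ be the first segment whose
number $w$ of vertices satisfies $\omega\le cn^w$, and let $l$ be its number
of hyperedges. If $w>3$, the previous segment has at least
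$\max(3,w-2)\ge(w+1)/2$ vertices. In all cases,
\[
 n^{w/2+1/8}\le\omega\le cn^w.
\]
Set $m:=\lfloor(cn^w/\omega)^{2/w}\rfloor$ and
$L:=\lceil n^{1/(8v)}\rceil$. Then $1\le m\le n^{1-1/(4w)}$, so that
$wLm\le n$, and
\begin{equation}\label{eq:tune}
 2^{-w}c^2\le\theta^2n^{2(v-w)}m^w\le c^2.
\end{equation}
Choose disjoint sets $A_{i,x}\subset[n]$ of size $m$, for $1\le i\le L$ and
$x\in V(G')$. We say that the vertices of $A_{i,x}$ have index $i$ and type
$x$. For a hyperedge $f$ of $G'$, let $B_f$ be the set of triples whose
vertices have a common index and whose set of types is $f$. The $B_f$ are
disjoint. Let $B$ be their union, and let $\F$ be generated by $Z$ and the
$\xi_\alpha$, $\alpha\notin B$. With $Y_\alpha=\xi_\alpha-p$,
\[
 N_G=\sum_{J\subset B}a_JY_J,\qquad
 a_J:=\sum_{H\supset J}I_{H^{(2)}}\,p^{|H\cap B|-|J|}\,\xi_{H\setminus B}.
\]
The $a_J$ are $\F$-measurable, and $0\le a_J\le K_0n^{v-v(J)}$. They vanish if
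$|J|>e_G$ or $v(J)>v$.

\emph{Decoupling.} Let $Y'$ be an independent copy of
$(Y_\alpha,\,\alpha\in B)$. Applying the Cauchy--Schwarz inequality once for
each block $B_f$, we get
\begin{equation}\label{eq:decouple}
 \bigl|\E[\ee^{\ii\theta N_G}\mid\F]\bigr|^{2^l}
 \le\E[\ee^{\ii\Theta}\mid\F],\qquad
 \Theta:=\theta\sum_Ja_J\prod_f\bigl(Y_{J\cap B_f}-Y'_{J\cap B_f}\bigr).
\end{equation}
Only the sets $J$ which meet every $B_f$ contribute. The corresponding
products are orthogonal, with second moments $2^l(p(1-p))^{|J|}$. Such a set
covers a vertex of each type, so $v(J)\ge w$. If $v(J)=w$, it covers exactly
one vertex of each type and is a copy of $G'$. Since $G'$ is connected, all
its vertices then have the same index. Let $\mathcal J_i$ be the family of the
$m^w$ sets of this kind with index $i$. Write
\[
 \Theta=T_1+\dots+T_L+R,
\]
where $T_i$ is the contribution of $\mathcal J_i$, and $R$ that of the sets
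with $v(J)>w$. By \eqref{eq:tune} and $wLm\le n$,
\begin{equation}\label{eq:R}
 \E[R^2\mid\F]\le K\theta^2\sum_{j=w+1}^v(wLm)^jn^{2(v-j)}
 \le K\frac{L^w}n\le Kn^{-1/2}.
\end{equation}

Given $\F$, the variable $T_i$ only involves the triples of index $i$. It is
symmetric, as one sees by exchanging $Y$ and $Y'$ on one block. Set
$\zeta_i:=\E[T_i^2\mid\F]$. By \eqref{eq:tune},
$\zeta_i\le(\delta/4)^{2e_G}\le1$, and \eqref{eq:hyper} then gives
$\E[T_i^4\mid\F]\le\zeta_i$. Hence
\[
 0\le\E[\ee^{\ii T_i}\mid\F]\le1-\frac{\zeta_i}2+\frac{\zeta_i}{24}
 \le\ee^{-\zeta_i/3}.
\]
Let $r:=2^{e_G+3}v$, and replace $\ee^{\ii R}$ by $\sum_{j<r}(\ii R)^j/j!$.
By \eqref{eq:hyper} and \eqref{eq:R}, the error has conditional mean at most
$C_\delta n^{-r/4}$ in modulus. The Taylor polynomial is a linear combination
of products of at most $re_G$ variables $Y_\alpha$, $Y'_\alpha$. Since
$|\theta|\le1$, the moduli of its coefficients sum to at most $n^K$. Each
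product is bounded by $1$ and involves at most $re_G$ indices $i$. For every
other index, $\E[\ee^{\ii T_i}\mid\F]$ factors out by independence. Therefore
\begin{equation}\label{eq:Theta}
 \E[\ee^{\ii\Theta}\mid\F]
 \le n^K\exp\Bigl(-\frac13\sum_i\zeta_i\Bigr)+C_\delta n^{-r/4}.
\end{equation}

\emph{Size of the variances.} Set
\[
 \bar a:=\frac1{Lm^wn^{v-w}}\sum_i\sum_{J\in\mathcal J_i}a_J.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:tune},
$\sum_i\zeta_i\ge L\bar a^2/C_\delta$. A copy of $G'$ extends to at least
$n^{v-w}/K$ copies of $G$, so $\E[\bar a]\ge1/C_\delta$. Group the independent
variables which generate $\F$ according to the largest vertex of their pair or
triple. The group of a vertex $y$ only affects the terms $(J,H)$ of $\bar a$
for which $H$ covers $y$. Counting separately those for which $J$ covers $y$,
we see that this group changes $\bar a$ by at most $K/(Lm)$ if $y$ lies in
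some $A_{i,x}$, and by at most $K/n$ otherwise. The squares of these bounds
sum to at most $K/L$. By the bounded differences inequality,
\[
 \P\bigl(\bar a<\E[\bar a]/2\bigr)\le\ee^{-L/C_\delta}.
\]
Outside this event, $\sum_i\zeta_i\ge L/C_\delta$. Since $\E[N_G\mid Z]$ is
$\F$-measurable, \eqref{eq:decouple} and \eqref{eq:Theta} give
\[
 \bigl|\E[\ee^{\ii t\tN}]\bigr|
 \le\E\bigl|\E[\ee^{\ii\theta N_G}\mid\F]\bigr|
 \le n^K\ee^{-L/C_\delta}+C_\delta n^{-2v}.
\]
If $C_0$ is a large enough power of $1/\delta$, then $L/C_\delta\ge\sqrt L$
and the right-hand side is at most $n^{-v}$.
\end{proof}

\subsection{The expansion and the exact constants}

\begin{theorem}\label{thm:edgeworth}
Let $G$ be a $3$-uniform hypergraph without isolated vertices, and let $u$ be
the largest number of vertices of its components. For $n\ge v_G$,
$p\in(0,1)$, $q\in(0,1]$ and $\delta=\min(p,1-p,q)$,
\[
 \sup_x\Bigl|\P(\tN\le x)-\Phi(x)
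 +\phi(x)\sum_{r=3}^{2u-4}b_r\He_{r-1}(x)\Bigr|
 \le\delta^{-K}n^{3/2-u},
\]
where the coefficients in the sum satisfy $|b_r|\le\delta^{-K}n^{-r/2}$. The
same bound holds for the $L^1$ norm, with an additional factor $\log n$.
\end{theorem}

\begin{proof}
The bound on $b_r$ is in Lemma~\ref{lem:low}. It makes the theorem trivial
when $n$ is less than a fixed power of $1/\delta$. So we may assume that
$n\ge C_0$ and that the radius in Lemma~\ref{lem:low} is at least $2n^{1/4}$.
Let $\Psi:=\Phi-\phi\sum_{r=3}^{2u-4}b_r\He_{r-1}$. Then
$\|\Psi'\|_\infty\le K$, and the Fourier transform of $\Psi'$ is
\[
 \psi(t)=\ee^{-t^2/2}\Bigl(1+\sum_{r=3}^{2u-4}b_r(\ii t)^r\Bigr).
\]
Esseen's inequality \cite[Section~XVI.3]{Fel} states that, for $T>0$,
\[
 \sup_x|\P(\tN\le x)-\Psi(x)|
 \le\frac1\pi\int_{-T}^T\frac{|\E[\ee^{\ii t\tN}]-\psi(t)|}{|t|}\,dt
 +\frac{24\|\Psi'\|_\infty}{\pi T}.
\]
Take $T=n^{u-3/2}/C_0$. For $|t|\le n^{1/4}$, Lemma~\ref{lem:low} bounds the
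numerator by $4\ee^{-t^2/2}(C_\delta|t|/\sqrt n)^{2u-3}$. This range
contributes at most $C_\delta n^{3/2-u}$. By Proposition~\ref{prop:high} and
the Gaussian decay of $\psi$, the remaining range contributes at most
$Kn^{-v_G}\log n$. This proves the uniform bound.

Lemma~\ref{lem:low} also gives $\E[\ee^{\pm\tN}]\le4$, so that
$|\P(\tN\le x)-\Psi(x)|\le K\ee^{-|x|}$. For the $L^1$ norm, we use this
estimate when $|x|>u\log n$ and the uniform bound otherwise.
\end{proof}

\begin{example}[Optimality of the remainder]\label{ex:atoms}
Let $G$ be connected, so that $u=v_G$. Fix $q$ and a rational $p$ with
denominator $k$. Then $k^{e_G}\sigma_n\tN$ is an integer. Since
$\P(|\tN|\le2)\ge3/4$, some atom of $\tN$ has mass at least
$3/(16k^{e_G}\sigma_n+4)$, which is of order $n^{3/2-u}$. Hence no continuous
function approximates the distribution function uniformly within
$o(n^{3/2-u})$.
\end{example}

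The first two terms can be made explicit. Set
\[
 \gamma_n:=\frac{3e_G-2-(3e_G-1)p}{\sqrt{\binom n3q^3p(1-p)}},\qquad
 \lambda_n:=\frac{(2e_G^{(2)}-3)^2(1-q)}{\binom n2q},\qquad
 p_G:=\frac{3e_G-2}{3e_G-1}.
\]

\begin{corollary}\label{cor:constants}
Assume that two distinct hyperedges of $G$ intersect. Then
\[
 \Bigl\|\P(\tN\le\cdot)-\Phi
 +\Bigl(\frac{\gamma_n}6\He_2+\frac{\lambda_n}8\He_3\Bigr)\phi\Bigr\|_*
 \le\delta^{-K}n^{-5/2}\log n.
\]
In particular, fix $p,q\in(0,1)$ and let $n\to\infty$. If $p\ne p_G$, then
\[
 d_W(\tN,\Normal)\sim\frac{2|\gamma_n|}{3\sqrt{2\pi\ee}},\qquad
 d_K(\tN,\Normal)\sim\frac{|\gamma_n|}{6\sqrt{2\pi}}.
\]
If $p=p_G$, then $d_W(\tN,\Normal)\sim c_W\lambda_n$ and
$d_K(\tN,\Normal)\sim c_K\lambda_n$.
\end{corollary}

\begin{proof}
Here $u\ge4$, and the implicit constants below are of the form $C_\delta$. In
Theorem~\ref{thm:edgeworth}, the terms with $r\ge5$ are $O(n^{-5/2})$.
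Moreover, $6b_3=\E[\tN^3]$ and, by \eqref{eq:cum},
\[
 24b_4=\E[\tN^4]-3=3\var[V_n]+\E[\kappa_4(Z)]=3\var[V_n]+O(n^{-3}).
\]
It remains to evaluate $\E[\tN^3]$ and $\var[V_n]$. Set $n_3:=\binom n3$, and
draw independent uniform copies of $G$.

Two copies share exactly one hyperedge and no other vertex with probability
$e_G^2/n_3+O(n^{-4})$. They form a cluster of another kind with probability
$O(n^{-4})$. Hence
\[
 \sigma_n^2=\E[N_G]^2\,\frac{e_G^2(1-p)}{n_3\,pq^3}\,\bigl(1+O(n^{-1})\bigr),
\]
and $|\tau^{(2)}|=2e_G^{(2)}-3$ with $\nu$-probability $1-O(n^{-1})$. By
invariance, the shadows of two independent clusters of law $\nu$ have on
average $(2e_G^{(2)}-3)^2/\binom n2+O(n^{-3})$ common pairs. They have more
than one with probability $O(n^{-3})$. So \eqref{eq:varV} gives
$\var[V_n]=\lambda_n+O(n^{-3})$.

A $3$-cluster covers at most $3v_G-6$ vertices, and those which cover fewer
have probability $O(n^{-7})$. The others satisfy $|\tau|=3e_G-2$ and
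$|\tau^{(2)}|=3e_G^{(2)}-6$, and are of two kinds. In the first, the three
copies share one hyperedge. This has probability $e_G^3/n_3^2+O(n^{-7})$, and
$\beta_\tau=(1-p)(1-2p)$. In the second, two copies are attached to distinct
hyperedges of the remaining one. This has probability
$3e_G^3(e_G-1)/n_3^2+O(n^{-7})$, and $\beta_\tau=(1-p)^2$. By
\eqref{eq:third},
\[
 \sigma_n^3\,\E[\tN^3]=\E[N_G]^3\,\frac{e_G^3(1-p)}{n_3^2\,p^2q^6}
 \bigl(1-2p+3(e_G-1)(1-p)+O(n^{-1})\bigr).
\]
Thus $\E[\tN^3]=\gamma_n+O(n^{-5/2})$, which proves the expansion. The
equivalents follow from $\|\He_2\phi\|_{L^1}=4\phi(1)$ and
$\|\He_2\phi\|_{L^\infty}=\phi(0)$.
\end{proof}

The assumption on $G$ cannot be dropped, by Example~\ref{ex:atoms} applied to
a single hyperedge. The case $p=p_G$, where both distances are $o(\eps_n)$,
shows that an exceptional set is needed in Theorem~\ref{thm:lower}.

\end{document}
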